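\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}

\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ack}{\mathsf{a}}
\newcommand{\innerprod}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Limits of linesearch-free stepsize rules driven by\\ function-value curvature estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The auto-conditioned proximal gradient method never rejects a step, and it computes its stepsizes from function-value estimates of the curvature.
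This paper determines how well any rule that sees only these estimates can do when the smooth term is nonconvex and the nonsmooth term is convex.
Let $\kappa$ be the ratio of the smoothness constant $L$ to its initial guess, and let $\Delta$ be the initial optimality gap.
Every such rule, deterministic or randomized, exceeds the optimal complexity $L\Delta/\varepsilon^2$ in the worst case by a factor that is superpolynomial in $\kappa$.
For deterministic rules, the best factor that can be guaranteed for all large $\kappa$ is $\kappa^{(1+o(1))\ln\ln\kappa/\ln\ln\ln\kappa}$.
For randomized rules with success probability $1/2$, it is $\kappa^{\Theta(\ack(\kappa))}$, where $\ack$ is the inverse Ackermann function.
If the nonsmooth term may be nonconvex, the factor is infinite for all large $\kappa$.
\end{abstract}

\section{Introduction}
We study the proximal gradient method for minimizing $F=f+g$, where $f$ is $L$-smooth and possibly nonconvex, and $g$ is nonsmooth.
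The constant $L$ is unknown, and only a guess $L_0\le L$ is available.
We write $\kappa\coloneqq L/L_0$ and $\Delta\coloneqq F(x^0)-\inf F$.
For convex $g$, backtracking finds an $\varepsilon$-stationary point with $\OO(L\Delta/\varepsilon^2+\log\kappa)$ evaluations \cite{beck}, and the first term is optimal \cite{carmon}.

Linesearch-free methods accept every step and use the curvature observed so far to choose the next stepsize.
They were first developed for convex problems; see, e.g., \cite{malitsky,lilan}.
For nonconvex problems on a compact convex set, Lan, Li, and Xu \cite{lan} used the estimate
\begin{equation}\label{eq:estimate}
L_k=\frac{2\left(f(x^k)-f(x^{k-1})-\innerprod{\nabla f(x^{k-1})}{x^k-x^{k-1}}\right)}{\|x^k-x^{k-1}\|^2}.
\end{equation}
Yagishita and Ito \cite{yagishita} dispensed with both the boundedness of the domain and the convexity of $g$.
Their auto-conditioned proximal gradient method (AC-PGM) takes the stepsize $1/(\alpha\max\{L_0,\ldots,L_{k-1}\})$ with $\alpha>1$, and it has the complexity
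\begin{equation}\label{eq:yi}
\OO\left(\frac{L\Delta}{\varepsilon^2}+\frac{L^2D^2}{\varepsilon^2}\right).
\end{equation}
Here, $D$ is the length of the longest step on which $L_k$ exceeded the running maximum by a fixed factor \cite[Corollary 2.1]{yagishita}.
The strategy has since been used in bilevel \cite{shi} and multiobjective \cite{jiang} optimization.

The quantity $D$ is finite, but it depends on the run.
One may hope that a better use of the estimates \eqref{eq:estimate} gives a bound in terms of $L$, $L_0$, and $\Delta$ alone, with a mild dependence on $\kappa$.
The stepsize could be shrunk more aggressively, be allowed to grow again, or be randomized.
We determine how far such changes can go.

We call a rule \emph{value-driven} if its $k$-th stepsize is an arbitrary, possibly random, function of $L_1,\ldots,L_{k-1}$.
Its \emph{overhead} $H(\kappa)$ is the worst-case ratio of its median iteration count to $L\Delta/\varepsilon^2$, over problems with convex $g$.
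Put $w(\kappa)\coloneqq\ln\ln\kappa/\ln\ln\ln\kappa$, and let $\ack$ be the inverse Ackermann function.
Our results are as follows.
\begin{enumerate}[(i)]
\item Every value-driven rule satisfies $\ln H(\kappa)/\ln\kappa\to\infty$ (Theorem \ref{thm:rand-lower}).
\item Over deterministic value-driven rules (Theorems \ref{thm:det-lower} and \ref{thm:det-upper}),
\[
\min_{\text{rules}}\ \limsup_{\kappa\to\infty}\frac{\ln H(\kappa)}{w(\kappa)\ln\kappa}=1.
\]
\item Over randomized value-driven rules (Theorems \ref{thm:rand-lower} and \ref{thm:rand-upper}),
\[
\frac18\le\inf_{\text{rules}}\ \limsup_{\kappa\to\infty}\frac{\ln H(\kappa)}{\ack(\kappa)\ln\kappa}\le24.
\]
\item If $g$ may be nonconvex and the first stepsize is at least a large constant times $1/L$, then no bound in terms of $L$, $L_0$, $\Delta$, and $\varepsilon$ is possible (Theorem \ref{thm:nonconvex}).
\end{enumerate}
The lower bounds in (i)--(iii) hold already for $g=0$, and the one in (ii) holds on the real line.

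The restriction to the estimate \eqref{eq:estimate} matters.
The linesearch-free methods in \cite{ye,lihuang} also use gradient differences, and for $g=0$ the bound in \cite[Theorem 1]{ye} amounts to an overhead of $\OO(\kappa^3)$.
Our results thus separate the two kinds of curvature information.

The closest earlier lower bound that we know of is due to Yang, Li, Fatkhullin, and He \cite{yang}.
They showed that gradient descent with a prescribed diminishing stepsize can depend exponentially on $L$; see also \cite{vaswani,hubler}.
We borrow their idea of first driving the function value up and then making the method descend slowly.
In our setting the rule reacts to every increase, so the function must gain as much as possible while revealing as little curvature as possible.
We also use piecewise polynomial interpolation in the manner of \cite{cartis}, a zero-chain function in the manner of \cite{carmon}, and a level function of the kind used in the analysis of set union \cite{tarjan}.

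Section \ref{sec:det} sets up the model and treats deterministic rules.
Randomized rules are the subject of Section \ref{sec:rand}, and nonconvex $g$ is considered in Section \ref{sec:nonconvex}.
Section \ref{sec:conclusion} lists what remains open.

\subsection{Notation}
We write $[n]\coloneqq\{1,\ldots,n\}$, and $\phi^{\circ j}$ is the $j$-fold iterate of a map $\phi$.
All spaces are Euclidean.
A function is $L$-smooth if its gradient is $L$-Lipschitz.
For integers $s\ge2$ and $r\ge0$, let
\[
A_0(s)\coloneqq s+1,\qquad A_{r+1}(s)\coloneqq A_r^{\circ s}(s),\qquad \ack(\kappa)\coloneqq\min\{r\ge0\mid A_r(2)\ge\kappa\}.
\]
The value $A_r(s)$ increases in both arguments, and $A_2(s)=s2^s\ge s^2$.
Since $A_r(A_r(s))\le A_{r+1}(s)$, we have
\begin{equation}\label{eq:ack}
A_r(s)^2\le A_{r+1}(s),\qquad A_r(s^2)\le A_{r+1}(s)\qquad(r\ge2).
\end{equation}

\section{Deterministic stepsize rules}\label{sec:det}
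We consider the problem of minimizing $F=f+g$ from a point $x^0\in\dom g$.
The following is assumed everywhere except in Section \ref{sec:nonconvex}.

\begin{assumption}\label{assume}
The function $f$ is $L$-smooth, $g$ is proper, lower semicontinuous, and convex, and $F^*\coloneqq\inf F>-\infty$.
\end{assumption}

For $\gamma>0$, put $T_\gamma(x)\coloneqq\prox_{g/\gamma}(x-\nabla f(x)/\gamma)$ and $R_\gamma(x)\coloneqq\gamma(x-T_\gamma(x))$.
We count iterations by
\[
N_\varepsilon\coloneqq\inf\{k\ge0\mid\|R_L(x^k)\|<\varepsilon\}.
\]
This optimality measure does not depend on the stepsizes, and it equals $\|\nabla f(x^k)\|$ if $g=0$.

A \emph{value-driven rule} is a sequence of positive functions $\Phi_k(\omega,L_1,\ldots,L_{k-1})$ that are measurable whenever the random seed $\omega$ is present.
The rule is \emph{deterministic} if there is no seed.
It may depend on $L_0$, but not on the problem.
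The resulting method is Algorithm \ref{alg:general}.

\begin{algorithm}[H]
\caption{Proximal gradient method with a value-driven rule}\label{alg:general}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$ and a rule $\{\Phi_k\}$.
\FOR{$k=1,2,\ldots$}
\STATE Set $\tau_k=\Phi_k(\omega,L_1,\ldots,L_{k-1})$ and $x^k=T_{1/\tau_k}(x^{k-1})$.
\STATE Compute $L_k$ by \eqref{eq:estimate}, with $L_k=0$ if $x^k=x^{k-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The methods of \cite{lan,yagishita} are of this form.
If $g=0$, then $1-\tau_kL_k/2$ is the ratio of the actual decrease to the linearly predicted one.
Hence the class also contains every rule that adjusts the stepsize by this ratio and never rejects a step.

For $\delta\in(0,1)$, let $H_\delta(\kappa)\in[0,\infty]$ be the infimum of the numbers $h$ such that
\[
\PP\left(N_\varepsilon\le h\,L\Delta/\varepsilon^2\right)\ge1-\delta
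\]
for all $\varepsilon>0$ and all problems satisfying Assumption \ref{assume} with $L=\kappa L_0$.
The overhead is $H\coloneqq H_{1/2}$.
Dividing $F$ by $L_0$ leaves $L\Delta/\varepsilon^2$ unchanged, so we take $L_0=1$ and $\kappa=L$ until the end of Section \ref{sec:rand}.

\subsection{Lower bound}
Fix a deterministic rule.
Let $B(L)$ be the supremum of $N_\varepsilon\varepsilon^2/\Delta$ over all $\varepsilon>0$ and all univariate problems with $g=0$ and $\Delta>0$ that satisfy Assumption \ref{assume}.
Then $B$ is nondecreasing and $H(L)\ge B(L)/L$.

The first lemma lets us choose the gradients independently of the estimates that the rule sees.

\begin{lemma}\label{lem:interp}
Let $\rho>0$, and let $\tau_k>0$, $\lambda_k\in[0,\rho]$ for $k\in[N]$ and $p_k>0$ for $k\in[N+1]$.
Given $v_0$, put $x^0=0$ and
\begin{equation}\label{eq:v}
x^k=x^{k-1}+\tau_kp_k,\qquad v_k=v_{k-1}-\tau_k\left(1-\frac{\tau_k\lambda_k}{2}\right)p_k^2.
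\end{equation}
Suppose that
\begin{equation}\label{eq:interp-cond}
|p_{k+1}-p_k|\le\rho\tau_kp_k\quad(k\in[N]),\qquad v_k\ge\frac{2p_{k+1}^2}{\rho}\quad(0\le k\le N).
\end{equation}
Then there is a $10\rho$-smooth function $f:\RR\to[0,\infty)$ with $f(x^k)=v_k$ and $f'(x^k)=-p_{k+1}$ for $0\le k\le N$.
The gradient method with stepsizes $\tau_k$ generates the points $x^k$ and the estimates $L_k=\lambda_k$.
\end{lemma}

\begin{proof}
Put $L=10\rho$.
We define $\phi(t)=f(x^{k-1}+t)$ on $[0,s]$, where $s=\tau_kp_k$.
Write $p=p_k$, $q=p_{k+1}$, $\lambda=\lambda_k$, and $\mu=(p-q)/s$, so that $|\mu|\le\rho$ and $v_k=v_{k-1}-ps+\lambda s^2/2$.

If $\rho\tau_k\le1$, take
\[
\phi(t)=v_{k-1}-pt+\left(\tfrac32\lambda-\mu\right)t^2+(\mu-\lambda)t^3/s.
\]
It has the required values and slopes at both ends.
Its second derivative lies between $3\lambda-2\mu$ and $4\mu-3\lambda$, so $|\phi''|\le7\rho$.
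Since $s\le p/\rho$, we also have $\phi\ge v_{k-1}-ps-\rho s^2\ge v_{k-1}-2p^2/\rho\ge0$.

If $\rho\tau_k>1$, then $p\le\rho s$ and $q\le2\rho s$.
Let $\phi''=L$ on the initial interval of length $p/L$, and let $\phi''=-L$ on the final interval of length $q/L$.
The remaining interval has length $s'\ge0.7s$.
At its ends, the slopes are zero and the values are $v_{k-1}-p^2/(2L)\ge0$ and $v_k+q^2/(2L)\ge0$.
The difference of these values is
\[
d=-ps+\frac{\lambda s^2}{2}+\frac{p^2+q^2}{2L}\in[-\rho s^2,\rho s^2].
\]
Let $\phi''=4d/s'^2$ on the first half of this interval and $\phi''=-4d/s'^2$ on the second half.
Then $\phi$ is monotone there and $|\phi''|\le4\rho/0.49\le L$.
Thus $\phi\ge0$ on $[0,s]$.

Finally, extend $f$ affinely to the left of $x^0$, and with $f''=L$ to the right of $x^N$.
The last assertion follows from \eqref{eq:estimate} and \eqref{eq:v}.
\end{proof}

A rule that is efficient when the curvature is small must keep returning to long steps.

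\begin{lemma}\label{lem:long}
Suppose that $B(10\lambda)<\infty$.
For any sequence $\{\lambda_k\}\subset[0,\lambda]$, the stepsizes $\tau_k=\Phi_k(\lambda_1,\ldots,\lambda_{k-1})$ satisfy $\limsup_k\tau_k\ge1/B(10\lambda)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:interp} with $\rho=\lambda$, $p_k\equiv1$, and $v_0=2/\lambda+\sum_{k\in[N]}\tau_k$.
The resulting problem has $N_1>N$ and $\Delta\le v_0$.
Hence $N\le B(10\lambda)(2/\lambda+\sum_{k\in[N]}\tau_k)$.
Divide by $N$ and let $N\to\infty$.
\end{proof}

We now place a large gradient just before each long step.

\begin{lemma}\label{lem:amplify}
Let $0<\Lambda_0\le\cdots\le\Lambda_m\le\rho$ satisfy $\Lambda_j\ge8B(10\Lambda_{j-1})$ for $j\in[m]$, where $m\ge1$.
Then
\[
B(10\rho)\ge\rho\prod_{j=1}^m\frac{\rho}{\Lambda_j}.
\]
\end{lemma}

\begin{proof}
We first fix the estimates $\lambda_k$, and with them the stepsizes.
Put $k_0=0$.
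After iteration $k_{j-1}$, report $\lambda_k=0$ until the first index $k_j>k_{j-1}$ with $\tau_{k_j}\ge4/\Lambda_j$, and report $\lambda_{k_j}=\Lambda_j$.
This index exists by Lemma \ref{lem:long} with $\lambda=\Lambda_{j-1}$.
After iteration $k_m$, always report $\lambda_k=\rho$.

Next we choose the gradients.
Put $Q_1=1$ and $Q_{j+1}=Q_j\rho/\Lambda_j$.
Take $\varepsilon\in(0,1]$ with $\varepsilon^2\sum_{k\le k_m}\tau_k\le1/(2\rho)$.
For $k_{j-1}<k\le k_j$, let
\[
u_k=\sqrt{Q_j}\prod_{i=k}^{k_j-1}(1+\rho\tau_i)^{-1},\qquad p_k=\max\{\varepsilon,u_k\},
\]
and let $p_k=\varepsilon$ for $k>k_m$.
If $k$ is not one of the $k_j$, then $p_k\le p_{k+1}\le(1+\rho\tau_k)p_k$.
If $k=k_j$, then $p_k=\sqrt{Q_j}$, both $p_k$ and $p_{k+1}$ lie in $(0,\sqrt{Q_{j+1}}]$, and $\sqrt{Q_{j+1}}\le(\rho/\Lambda_j)p_k\le\rho\tau_kp_k$.
So the first condition in \eqref{eq:interp-cond} holds.

Let $v_0=4/\rho$.
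We show by induction that $v_{k_{j-1}}\ge4Q_j/\rho$ for $j\in[m+1]$.
For $k_{j-1}<k<k_j$, we have $2\rho\tau_ku_k^2\le u_{k+1}^2-u_k^2$.
Therefore
\[
\sum_{k_{j-1}<k<k_j}\tau_kp_k^2\le\frac{1}{2\rho}+\frac{Q_j}{2\rho}\le\frac{Q_j}{\rho}.
\]
It follows that $v_k\ge3Q_j/\rho\ge2p_{k+1}^2/\rho$ for $k_{j-1}\le k<k_j$.
Since $\tau_{k_j}\Lambda_j\ge4$, \eqref{eq:v} gives
\[
v_{k_j}\ge\tau_{k_j}Q_j\ge\frac{4Q_j}{\Lambda_j}=\frac{4Q_{j+1}}{\rho},
\]
which completes the induction.

After iteration $k_m$, each step lowers $v_k$ by at most $\varepsilon^2\max_{\tau}\tau(1-\rho\tau/2)=\varepsilon^2/(2\rho)$.
Hence \eqref{eq:interp-cond} holds up to $N=k_m+\lfloor4Q_{m+1}/\varepsilon^2\rfloor$.
Lemma \ref{lem:interp} yields a problem with $N_\varepsilon\ge4Q_{m+1}/\varepsilon^2$ and $\Delta\le4/\rho$.
Thus $B(10\rho)\ge\rho Q_{m+1}$.
\end{proof}

\begin{theorem}\label{thm:det-lower}
Every deterministic value-driven rule satisfies
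\[
\limsup_{\kappa\to\infty}\frac{\ln H(\kappa)}{w(\kappa)\ln\kappa}\ge1.
\]
This holds even if only univariate problems with $g=0$ are admitted.
\end{theorem}

\begin{proof}
Suppose that $\limsup_L\ln B(L)/(w(L)\ln L)<1$.
Choose $\Lambda_0\ge80$ such that, on $[\Lambda_0,\infty)$, the function $w$ is increasing and at least $1$, and $B(L)\le L^{w(L)}$.
For large $\rho$, put $\bar w=w(10\rho)$ and $\Lambda_j=\Lambda_{j-1}^{2\bar w}$.
Let $m$ be the largest index with $\Lambda_m\le\rho$.
For $j\in[m]$,
\[
8B(10\Lambda_{j-1})\le8(10\Lambda_{j-1})^{\bar w}\le(80\Lambda_{j-1})^{\bar w}\le\Lambda_j.
\]
Moreover, $\prod_{j\in[m]}\Lambda_j\le\Lambda_m^2\le\rho^2$.
Lemma \ref{lem:amplify} therefore gives $B(10\rho)\ge\rho^{m-1}$.
On the other hand,
\[
m=\left\lfloor\frac{\ln\ln\rho-\ln\ln\Lambda_0}{\ln(2\bar w)}\right\rfloor=(1+o(1))\,w(10\rho)\qquad(\rho\to\infty).
\]
This contradicts our supposition.
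The theorem follows from $H(L)\ge B(L)/L$ and $w(L)\to\infty$.
\end{proof}

\subsection{A matching rule}
We say that $\gamma>0$ is \emph{safe} at $x$ if the estimate \eqref{eq:estimate} for the step from $x$ to $T_\gamma(x)$ is at most $\gamma$.
Every $\gamma\ge L$ is safe.
Iteration $k$ is \emph{unsuccessful} if $\tau_kL_k>1$, and $\UU$ denotes the set of such iterations.
The next lemma is used for both of our upper bounds.

\begin{lemma}\label{lem:energy}
Suppose that Assumption \ref{assume} holds with $L\ge1$, and that $1/\tau_k\ge\max\{1,L_1,\ldots,L_{k-1}\}$ for all $k$.
For each $k\in\UU$, let $\bar\gamma_k\ge1/\tau_k$ be safe at $x^{k-1}$.
Then $\|R_L(x^0)\|^2\le2L\Delta$, and every integer $n\le N_\varepsilon$ satisfies
\[
\sum_{k\in[n]}\frac{\varepsilon^2}{2\max\{L,1/\tau_k\}}\le L\Delta\prod_{k\in[n]\cap\UU}\bar\gamma_k.
\]
\end{lemma}

\begin{proof}
For $x\in\dom g$, define
\[
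\DD_\gamma(x)\coloneqq\max_y\left\{g(x)-g(y)-\innerprod{\nabla f(x)}{y-x}-\frac\gamma2\|y-x\|^2\right\}.
\]
The maximum is attained at $x^+=T_\gamma(x)$.
For $\gamma\le\gamma'$, we have the standard inequalities (cf.\ \cite{karimi})
\begin{equation}\label{eq:D}
\DD_\gamma(x)\ge\frac\gamma2\|x^+-x\|^2,\qquad\DD_{\gamma'}(x)\le\DD_\gamma(x)\le\frac{\gamma'}{\gamma}\DD_{\gamma'}(x).
\end{equation}
The first follows from strong concavity, by comparing $y=x^+$ with $y=x$.
The last follows from the convexity of $g$, by inserting $y=x+(\gamma/\gamma')(x^+-x)$ into the definition of $\DD_{\gamma'}$.
If $\ell$ is the estimate \eqref{eq:estimate} for the step from $x$ to $x^+$, then
\begin{equation}\label{eq:identity}
F(x^+)=F(x)-\DD_\gamma(x)+\frac{\ell-\gamma}{2}\|x^+-x\|^2.
\end{equation}
In particular, $\DD_\gamma(x)\le F(x)-F^*$ whenever $\gamma$ is safe at $x$.
With $\gamma=L$, this and \eqref{eq:D} prove the first assertion.

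Put $E_k\coloneqq F(x^k)-F^*+\sum_{l\in[k]}\DD_{1/\tau_l}(x^{l-1})$.
By \eqref{eq:identity}, $E_k\le E_{k-1}$ for $k\notin\UU$.
For $k\in\UU$, \eqref{eq:D} and \eqref{eq:identity} give
\[
E_k-E_{k-1}\le(\tau_kL_k-1)\DD_{1/\tau_k}(x^{k-1})\le(\tau_kL_k-1)\,\tau_k\bar\gamma_k\,E_{k-1}.
\]
Since $1\le\tau_k\bar\gamma_k\le\bar\gamma_k$, we obtain $E_k\le\tau_kL_k\bar\gamma_kE_{k-1}$.
The product of the factors $\tau_kL_k$ over $k\in\UU$ is at most $L$, because each $1/\tau_k$ dominates $1$ and all earlier estimates.
Hence $E_n\le L\Delta\prod_{k\in[n]\cap\UU}\bar\gamma_k$.
Finally, \eqref{eq:D} implies $\DD_\gamma(x)\ge\|R_L(x)\|^2/(2\max\{L,\gamma\})$ for all $\gamma>0$.
\end{proof}

The optimal deterministic rule rounds the running maximum up to a sparse grid.

\begin{theorem}\label{thm:det-upper}
Let $1=\Gamma_0<\Gamma_1<\cdots$ tend to infinity, and let $1/\tau_k$ be the smallest $\Gamma_j$ with $\Gamma_j\ge\max\{1,L_1,\ldots,L_{k-1}\}$.
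Then the following assertions hold.
\begin{enumerate}[(i)]
\item If $\Gamma_{m-1}<\kappa\le\Gamma_m$, then $H(\kappa)\le2\Gamma_m\kappa^m$.
\item If $\Gamma_1=2$ and $\Gamma_{j+1}=\Gamma_j^{q_j}$ with $q_j=2+j/\ln(j+1)$ for $j\ge1$, then $H(\kappa)\le\kappa^{(1+o(1))w(\kappa)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $1/\tau_k\le\Gamma_m$ for all $k$.
Each unsuccessful iteration moves $1/\tau_k$ to a higher grid point, so $|\UU|\le m$.
Lemma \ref{lem:energy} with $\bar\gamma_k=L$ gives $N_\varepsilon\le2\Gamma_mL^{m+1}\Delta/\varepsilon^2$.

(ii) Since $\ln\ln\Gamma_m=\ln\ln2+\sum_{j<m}\ln q_j\sim m\ln m$, the index $m$ in (i) satisfies $m\sim w(\kappa)$.
Furthermore, $\Gamma_m\le\kappa^{q_{m-1}}$ and $q_{m-1}=o(m)$.
\end{proof}

\begin{remark}
The upper limit in Theorem \ref{thm:det-lower} cannot be replaced by a lower limit.
Indeed, (i) gives $H(\Gamma_m)\le2\Gamma_m^{m+1}$, and the grid may be arbitrarily sparse.
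\end{remark}

\section{Randomized stepsize rules}\label{sec:rand}
The proof of Lemma \ref{lem:amplify} needs to know when a long step will be taken.
A randomized rule can hide its long steps among short ones, and a short step taken at a large gradient exposes large curvature at a small cost.
This lowers the exponent from $w(\kappa)$ to the order of $\ack(\kappa)$, but no further.

\subsection{Lower bound}
Fix a value-driven rule.
We now need a single function that responds correctly to a continuum of stepsizes.
Fix $C^\infty$ functions $W$ and $S$ on $\RR$ with the following properties.
\begin{itemize}
\item $W$ is nonincreasing, $W=4$ on $(-\infty,-3]$, $W(t)=2-t$ on $[-1,1]$, and $W=0$ on $[3,\infty)$.
\item $S$ is nondecreasing, $S=0$ on $(-\infty,1/2]$, and $S=1$ on $[1,\infty)$.
\end{itemize}
Constants hidden in $\OO(\cdot)$ in this subsection depend only on $W$ and $S$.

We start with a variant of the zero-chain function of \cite{carmon}.

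\begin{lemma}\label{lem:chain}
For $y\in\RR^N$, let $h_N(y)\coloneqq\sum_{i=1}^N\{4-S(y_{i-1})(4-W(y_i))\}$, where $y_0\coloneqq1$.
Then $0\le h_N\le4N$, $\|\nabla h_N\|=\OO(\sqrt N)$, and $\|\nabla^2h_N\|=\OO(1)$.
After fewer than $N$ gradient steps from the origin with arbitrary positive stepsizes, we have $\|\nabla h_N(y)\|\ge1$.
\end{lemma}

\begin{proof}
The bounds hold because each variable occurs in at most two terms.
We have
\[
\partial_ih_N(y)=S(y_{i-1})W'(y_i)-S'(y_i)(4-W(y_{i+1}))\le0,
\]
where the second term is absent for $i=N$.
So the iterates are nonnegative.
The derivative vanishes if $y_{i-1}=y_i=0$, so $y_N=0$ after fewer than $N$ steps.
The first index $i$ with $y_i<1$ then satisfies $\partial_ih_N(y)\le-1$.
\end{proof}

Given integers $2\le b_1\le\cdots\le b_m$, we define an \emph{ideal run} of the rule, which involves no objective function.
It consists of $m$ rounds.
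In round $j$, the rule receives the estimate $0$ as long as its stepsize is less than $1/b_j$.
At the first stepsize $\tau\ge1/b_j$, it receives
\begin{equation}\label{eq:feedback}
\frac{2(1/b_j+\sigma+\tau)}{\tau^2},
\end{equation}
where $\sigma$ is the sum of the earlier stepsizes of this round, and the round ends.

Let $\theta^j=(\theta^j_1,\theta^j_2,\ldots)$ be the stepsizes that the rule would produce from the start of round $j$ if it received zeros forever.
If round $j$ is never reached, put $\theta^j_i\equiv1$.
The random sequence $\theta^j$ depends on $b_1,\ldots,b_{j-1}$, but not on $b_j,\ldots,b_m$.

For integers $K\ge b\ge2$, a positive sequence is \emph{$(b,K)$-clean} if, among its first $K$ terms, the first one that exceeds $K^{-2}$ is at least $1/b$, or there is no such term.
A $(b,K)$-clean sequence is also $(b,K')$-clean for $b\le K'\le K$.

\begin{lemma}\label{lem:hard}
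There is an absolute constant $c_0$ with the following property.
Let $\rho\ge3b_m$, and let $K\ge\rho^m$ be an integer.
Suppose that, with probability at least $3/4$, the sequence $\theta^j$ is $(b_j,K)$-clean for every $j\in[m]$.
Then
\[
H(c_0\rho)\ge\frac{N}{2c_0},\qquad\text{where}\quad N\coloneqq\left\lfloor\prod_{j=1}^m\left(1+\frac{\rho}{2b_j}\right)\right\rfloor.
\]
The bound is witnessed by a problem with $g=0$.
\end{lemma}

\begin{proof}
Put $p_1=1$ and $p_{j+1}^2=p_j^2(1+\rho/(2b_j))$.
Then $p_{j+1}^2\le p_j^2\rho/b_j$ and $N\le p_{m+1}^2\le K$.
Let
\[
W_j(t)=\frac{p_j^2}{\rho}W\left(\frac{\rho t}{p_j}\right),\qquad S_j(t)=S\left(\frac{b_jt}{p_j}\right),\qquad h(y)=\frac{h_N(\rho y)}{\rho}.
\]
On $\RR^m\times\RR^N$, take $x^0=0$ and
\[
f(z,y)=W_1(z_1)+\sum_{j=1}^{m-1}S_j(z_j)W_{j+1}(z_{j+1})+S_m(z_m)h(y).
\]
Since $f\ge0$, we have $\Delta\le f(0)=2/\rho$.

The factor that multiplies $S_j$ has value $\OO(p_{j+1}^2/\rho)$, gradient $\OO(p_{j+1})$, and Hessian $\OO(\rho)$.
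Hence the Hessian of their product has norm
\[
\OO\left(\frac{b_j^2}{p_j^2}\cdot\frac{p_{j+1}^2}{\rho}+\frac{b_j}{p_j}\,p_{j+1}+\rho\right)=\OO\left(b_j+\sqrt{b_j\rho}+\rho\right)=\OO(\rho).
\]
Also $W_1''=\OO(\rho)$, and each variable occurs in at most two terms of $f$.
So $f$ is $c_0\rho$-smooth for an absolute constant $c_0\ge1$.

For $j\in[m]$, consider a point with
\begin{equation}\label{eq:state}
z_i\ge p_i/b_i\ \ (i<j),\qquad z_j=\sigma p_j\ \text{ with }0\le\sigma\le1/\rho,\qquad z_i=0\ \ (i>j),\qquad y=0.
\end{equation}
Because $\rho\ge3b_m$, we have $W_i(z_i)=W_i'(z_i)=S_i'(z_i)=0$ and $S_i(z_i)=1$ for $i<j$.
For $i\ge j$, we have $S_i(z_i)=S_i'(z_i)=0$.
Thus, at this point, $f=(2/\rho-\sigma)p_j^2$ and $\nabla f=-p_je_j$, where $e_j$ is the $j$-th unit vector.

A step with $\sigma+\tau\le1/\rho$ preserves \eqref{eq:state} and produces the estimate $0$.
If $j<m$, a step with $\tau\ge1/b_j$ leads to \eqref{eq:state} with $j+1$ in place of $j$ and $\sigma=0$.
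The new function value is $2p_{j+1}^2/\rho=(2/\rho+1/b_j)p_j^2$, so the estimate is exactly \eqref{eq:feedback}.
In particular, it does not depend on $\rho$.
If $j=m$, such a step freezes $z$ forever, and the method continues with gradient steps on $h$ from $y=0$.

Suppose now that all the sequences $\theta^j$ are clean.
At most $K$ steps of size at most $K^{-2}$ add up to at most $1/K\le1/\rho$.
By induction on $j$, the actual run therefore follows the ideal run until one of two things happens.
Either it spends $K\ge N$ iterations in one round, with gradient norm $p_j\ge1$, or it takes the final step of round $m$, after which Lemma \ref{lem:chain} applies.
In both cases $N_1\ge N$.
This has probability at least $3/4$, and $L\Delta\le2c_0$ for $L=c_0\rho$.
\end{proof}

It remains to find a wide range of scales that the rule is unlikely to use.
The size of the required threshold is bounded independently of the rule.

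\begin{lemma}\label{lem:gap}
Let $\theta$ be a random sequence of positive numbers, and let $r,s\ge2$ be integers.
There is an integer $b\ge s^2$ with $A_r(b)\le A_{r+4}(s)$ such that $\theta$ is $(b,A_r(b))$-clean with probability at least $1-2/s$.
\end{lemma}

\begin{proof}
Let $Z$ be the least positive integer $u$ with $\max_{i\le u}\theta_i>u^{-2}$.
The $s$ intervals $(u,A_{r+3}(u)]$ with $u=A_{r+3}^{\circ l}(s)$ and $0\le l<s$ are disjoint.
Fix one of them that contains $Z$ with probability at most $1/s$.
Then $u\ge s$ and $A_{r+3}(u)\le A_{r+4}(s)$.

The $u^2$ intervals $(b,A_{r+1}(b))$ with $b=A_{r+1}^{\circ l}(u^2)$ and $0\le l<u^2$ are also disjoint.
Fix one of them that contains some of the $u$ numbers $1/\theta_1,\ldots,1/\theta_u$ with probability at most $u/u^2\le1/s$.
Put $K=A_r(b)$.
By \eqref{eq:ack},
\[
u^2\le b\le K\le K^2\le A_{r+1}(b)\le A_{r+2}(u^2)\le A_{r+3}(u)\le A_{r+4}(s).
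\]

Suppose that neither exceptional event occurs.
If $Z>A_{r+3}(u)$, then $Z>K$, so none of the first $K$ terms exceeds $K^{-2}$.
If $Z\le u$, then the first term that exceeds $K^{-2}$ has index at most $u$.
Its reciprocal is less than $A_{r+1}(b)$, and hence at most $b$.
In both cases $\theta$ is $(b,K)$-clean.
\end{proof}

\begin{theorem}\label{thm:rand-lower}
Every value-driven rule, deterministic or randomized, satisfies
\[
\text{(i)}\quad\lim_{\kappa\to\infty}\frac{\ln H(\kappa)}{\ln\kappa}=\infty,\qquad\qquad
\text{(ii)}\quad\limsup_{\kappa\to\infty}\frac{\ln H(\kappa)}{\ack(\kappa)\ln\kappa}\ge\frac18.
\]
This holds even if only problems with $g=0$ are admitted.
\end{theorem}

\begin{proof}
(i) Fix $m$.
Choose $b_1\le\cdots\le b_m$ successively so that $\PP(\theta^j_1<1/b_j)\le1/(4m)$.
Then the hypothesis of Lemma \ref{lem:hard} holds for every $\rho\ge3b_m$ with $K=\lceil\rho^m\rceil$.
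Hence $\liminf_\kappa\ln H(\kappa)/\ln\kappa\ge m$, and $m$ is arbitrary.

(ii) Fix $m$, and put $b_0=16$ and $r_j=4(m-j)+3$.
For $j=1,\ldots,m$, obtain $b_j$ from Lemma \ref{lem:gap} with $\theta=\theta^j$, $r=r_j$, and $s=b_{j-1}$.
The numbers $K_j=A_{r_j}(b_j)$ satisfy
\[
A_3(b_m)=K_m\le K_{m-1}\le\cdots\le K_0=A_{4m+3}(16)\le A_{4m+4}(2).
\]
Since $b_j\ge b_{j-1}^2$, we have $\sum_{j\in[m]}2/b_{j-1}\le1/4$.
So, with probability at least $3/4$, each $\theta^j$ is $(b_j,K_j)$-clean, and hence $(b_j,K_m)$-clean.

Put $b=b_m\ge\max\{m,16\}$ and $\rho=b^2$.
Then $\rho^m\le b^{2b}\le2^{2^b}\le A_3(b)=K_m$.
Lemma \ref{lem:hard} gives
\[
H(\kappa_m)\ge\frac{(b/2)^m}{2c_0}\qquad\text{for }\kappa_m\coloneqq c_0b^2.
\]
As $m\to\infty$, we have $\kappa_m\to\infty$ and $\ln H(\kappa_m)/\ln\kappa_m\ge(1/2-o(1))m$.
For large $m$, we also have $\kappa_m\le K_m$, so $\ack(\kappa_m)\le4m+4$.
\end{proof}

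Since the AC-PGM is value-driven, Theorem \ref{thm:rand-lower} shows that the ratio $LD^2/\Delta$ of the two terms in \eqref{eq:yi} is not bounded by any polynomial in $\kappa$, even if $g=0$.

\subsection{A matching rule}
For integers $i\ge2$, put $G_i\coloneqq2^{2^i}$ and
\[
\JJ(i)\coloneqq\{A_r^{\circ l}(i)\mid0\le r\le i,\ 0\le l<i\}.
\]
The smallest element of $\JJ(i)$ is $i$, and $|\JJ(i)|\le i(i+1)\le2^{i+1}$.
Algorithm \ref{alg:rand} takes the stepsize $1/G_j$ for a random $j\in\JJ(i)$, with a strong bias toward short steps.

\begin{algorithm}[H]
\caption{Randomized auto-conditioned proximal gradient method (for $L_0=1$)}\label{alg:rand}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$.
\FOR{$k=1,2,\ldots$}
\STATE Let $i_k$ be the least $i\ge2$ with $G_i\ge\max\{1,L_1,\ldots,L_{k-1}\}$.
\STATE Draw $j_k\in\JJ(i_k)$, choosing the $l$-th smallest element with probability proportional to $2^l$.
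\STATE Set $\tau_k=1/G_{j_k}$ and $x^k=T_{1/\tau_k}(x^{k-1})$, and compute $L_k$ as in Algorithm \ref{alg:general}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two properties of the distribution are needed.
Each element is more likely than all smaller elements together, and the smallest element has probability at least $2^{-2^{i_k+1}}=G_{i_k}^{-2}$.

Assume that $L>16$, and let $t^*$ be the least index with $G_{t^*}\ge L$.
Then $i_k\le t^*\le L$ and $G_{t^*}<L^2$.
If some $j\in\JJ(i_k)$ has $G_j$ unsafe at $x^{k-1}$, let $j_k^*$ be the largest such $j$, and put
\[
t_k\coloneqq\min\left(\{j\in\JJ(i_k)\mid j>j_k^*\}\cup\{t^*\}\right).
\]
Both numbers are determined before $j_k$ is drawn.
The value $G_{t_k}$ is safe at $x^{k-1}$, and $j_k^*$ is the largest element of $\JJ(i_k)$ below $t_k$.
We call iteration $k$ \emph{lucky} if $j_k=j_k^*$.
Every lucky iteration is unsuccessful.

\begin{lemma}\label{lem:lucky}
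For each $t\le t^*$, at most $2\ack(L)+1$ lucky iterations have $t_k=t$.
\end{lemma}

\begin{proof}
Put $a=\ack(L)$ and $\lev(i)\coloneqq\min\{r\ge0\mid A_r(i)\ge t\}$.
This function is nonincreasing in $i$, and it is at most $a$ because $A_a(2)\ge L\ge t$.
The sequence $\{i_k\}$ is nondecreasing, and $i_{k+1}>j_k\ge i_k$ for $k\in\UU$.
So at most $a$ lucky iterations have $i_k<a$.

Consider a lucky iteration with $t_k=t$ and $i\coloneqq i_k\ge a$.
Then $i<t$.
Put $r=\lev(i)$.
If $r=0$, then $i_{k+1}\ge i+1\ge t$, and no later iteration has type $t_{k'}=t$.
If $r\ge1$, then $A_{r-1}^{\circ i}(i)\ge t>i$.
Hence there is $0\le l<i$ such that $i'=A_{r-1}^{\circ l}(i)$ satisfies $i'<t\le A_{r-1}(i')$.
Since $r\le a\le i$, we have $i'\in\JJ(i)$, and so $i'\le j_k^*<i_{k+1}$.
Thus $\lev(i_{k+1})\le\lev(i')\le r-1$.
There are therefore at most $a+1$ iterations of this kind.
\end{proof}

\begin{theorem}\label{thm:rand-upper}
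For all $\kappa>16$ and $\delta\in(0,1)$, Algorithm \ref{alg:rand} satisfies
\[
H_\delta(\kappa)\le\frac8\delta\,\kappa^{24\ack(\kappa)+18+6\ln(2/\delta)}.
\]
\end{theorem}

\begin{proof}
Put $a=\ack(L)$ and $\zeta_k=2^{t_k-t^*}\in(0,1]$.
Let $X_n$ and $Y_n$ be the sums of $\zeta_k$ over the unsuccessful and the lucky iterations $k\le n$, respectively.
Their limits $X$ and $Y$ are finite because $|\UU|\le t^*$.
By Lemma \ref{lem:lucky}, $Y\le(2a+1)\sum_{t\le t^*}2^{t-t^*}\le4a+2$.

Given the past, let $\pi$ be the probability that iteration $k$ is lucky, and let $\pi'$ be the probability that it is unsuccessful but not lucky.
Then $\pi'\le\pi$.
If $\pi>0$, the conditional mean of the factor by which $\exp(X_k/3-Y_k)$ changes is
\[
1+\pi\left(e^{-2\zeta_k/3}-1\right)+\pi'\left(e^{\zeta_k/3}-1\right)\le1+\pi\left(e^{-2\zeta_k/3}+e^{\zeta_k/3}-2\right)\le1.
\]
The last inequality holds because $e^{-2\zeta/3}+e^{\zeta/3}-2$ is convex, zero at $\zeta=0$, and negative at $\zeta=1$.
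So $\exp(X_k/3-Y_k)$ is a supermartingale with initial value $1$.
By Fatou's lemma and Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:X}
X\le\bar X\coloneqq12a+6+3\ln(2/\delta).
\end{equation}

We apply Lemma \ref{lem:energy} with $\bar\gamma_k=G_{t_k}$.
Under \eqref{eq:X}, we have $\prod_{k\in\UU}\bar\gamma_k=G_{t^*}^X\le L^{2\bar X}$.
Call iteration $k$ \emph{basic} if $j_k=i_k$.
A basic iteration has $1/\tau_k\le L^2$.
Hence, under \eqref{eq:X}, the number of basic iterations $k\le N_\varepsilon$ is at most
\[
M\coloneqq2L^{2\bar X+3}\Delta/\varepsilon^2.
\]
We may assume that $\varepsilon^2\le2L\Delta$, since otherwise $N_\varepsilon=0$.
Then $M\ge1$.

Given the past, each iteration is basic with probability at least $L^{-4}$.
The index of the $(\lfloor M\rfloor+1)$-th basic iteration therefore has mean at most $2ML^4$.
With probability at least $1-\delta/2$, it is at most $4ML^4/\delta$.
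Together with \eqref{eq:X}, this gives
\[
N_\varepsilon\le\frac{4ML^4}{\delta}=\frac8\delta\,L^{2\bar X+6}\,\frac{L\Delta}{\varepsilon^2}
\]
with probability at least $1-\delta$.
\end{proof}

\section{Nonconvex nonsmooth terms}\label{sec:nonconvex}
The bound \eqref{eq:yi} holds without the convexity of $g$, whereas our upper bounds use it through \eqref{eq:D}.
The next result shows that it cannot be dropped.

\begin{theorem}\label{thm:nonconvex}
There is an absolute constant $c_1$ with the following property.
For every $L>0$ and every positive integer $N$, there are an $L$-smooth function $f$, the indicator function $g$ of a closed set, and a point $x^0$ with $\Delta\le2c_1/L$, such that every proximal gradient sequence with $\tau_1\ge c_1/L$ and arbitrary later stepsizes satisfies
\[
\|R_\gamma(x^k)\|\ge1\qquad\text{for all }\gamma>0\text{ and }0\le k\le N.
\]
This holds for any selection from the proximal mapping.
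\end{theorem}

\begin{proof}
Fix a $C^\infty$ function $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=0$ and $\psi'(0)=-1$.
For $\rho>0$, put $d=\sqrt N/\rho$ and
\[
f(u,z,y)=\frac1\rho\left\{N\psi(u/d)+W(\rho z)+S(u/d)h_N(\rho y)\right\}.
\]
By Lemma \ref{lem:chain}, $f$ is $c_1\rho$-smooth for an absolute constant $c_1$.
Take $\rho=L/c_1$ and $x^0=0$, and let $g$ be the indicator function of $\{0,d\}\times\RR\times\RR^N$.
Then $F\ge0$ and $F(x^0)=2/\rho$.

The $z$- and $y$-components of $R_\gamma$ are those of $\nabla f$.
Since $\nabla f(x^0)=(-\sqrt N,-1,0)$, the claim holds for $k=0$.
Since $\tau_1\sqrt N\ge d$, the point $x^1$ has $u=d$ and $y=0$.
The derivative of $f$ in $u$ vanishes when $u=d$, so $u$ never changes again.
From then on, $\rho y$ performs gradient steps on $h_N$, and Lemma \ref{lem:chain} proves the claim for $k\in[N]$.
\end{proof}

The first stepsize of a value-driven rule does not depend on the problem.
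Hence, if nonconvex $g$ is admitted, the overhead of every such rule is infinite for all large $\kappa$.
For the AC-PGM this happens as soon as $\kappa\ge c_1\alpha$.
In that range, the quantity $D$ in \eqref{eq:yi} cannot be replaced by any function of $L$, $L_0$, $\Delta$, and $\varepsilon$.

\section{Concluding Remarks}\label{sec:conclusion}
A method that accepts every step and sees only the estimate \eqref{eq:estimate} cannot depend polynomially on the error in its initial guess.
For convex $g$, the best exponent that holds for all large $\kappa$ is $(1+o(1))\ln\ln\kappa/\ln\ln\ln\kappa$ for deterministic rules, and it is of inverse Ackermann order for randomized rules.
Our two matching rules serve only to show that the lower bounds are tight.
They assume exact arithmetic, and Algorithm \ref{alg:rand} uses stepsizes far below machine precision.
In practice, the results suggest rejecting unsuccessful steps or also monitoring gradient differences.

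Three questions remain.
The constant in the randomized exponent is only known to lie between $1/8$ and $24$.
The randomized lower bound uses a dimension that grows with $\kappa$, and we do not know whether it holds in a fixed dimension.
Finally, Theorem \ref{thm:rand-upper} bounds quantiles of the iteration count, and we have not determined the optimal overhead in expectation.

\begin{thebibliography}{99}
\bibitem{beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{cartis} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM Journal on Optimization}, 20:2833--2852, 2010.
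\bibitem{hubler} F.~H\"ubler, J.~Yang, X.~Li, and N.~He. Parameter-agnostic optimization under relaxed smoothness. arXiv:2311.03252, 2023.
\bibitem{jiang} S.~Jiang. Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949, 2026.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. In \emph{ECML PKDD}, 2016.
\bibitem{lan} G.~Lan, T.~Li, and Y.~Xu. Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291, 2024.
\bibitem{lilan} T.~Li and G.~Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082, 2023.
\bibitem{lihuang} Y.~Li, N.~Huang, and R.~Zhou. Adaptive Barzilai--Borwein proximal gradient method for nonconvex optimization. arXiv:2608.22430, 2026.
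\bibitem{malitsky} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. In \emph{ICML}, 2020.
\bibitem{shi} X.~Shi, Y.~Du, R.~Xiao, M.-C. Yue, and R.~Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak--\L ojasiewicz condition. arXiv:2512.24291.
\bibitem{tarjan} R.~E. Tarjan. Efficiency of a good but not linear set union algorithm. \emph{Journal of the ACM}, 22:215--225, 1975.
\bibitem{vaswani} S.~Vaswani, B.~Dubois-Taine, and R.~Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. arXiv:2110.11442, 2021.
\bibitem{yagishita} S.~Yagishita and M.~Ito. Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670, 2025.
\bibitem{yang} J.~Yang, X.~Li, I.~Fatkhullin, and N.~He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.
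\bibitem{ye} Z.~Ye, S.~Ma, J.~Yang, and D.~Zhou. A simple adaptive proximal gradient method for nonconvex optimization. arXiv:2510.06079, 2025.
\end{thebibliography}

\end{document}
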